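# Sharp Thresholds for the Unregularized Two-Block Parallel Splitting Augmented Lagrangian Method with Harmonic Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel splitting augmented Lagrangian method for two-block convex programming can diverge for every constant step size and penalty parameter, and it is usually repaired by proximal terms or correction steps. We ask what the unmodified method can do when its two parameters vary. For step sizes $c/k$ with $c>0$ and penalty parameters $\beta k^s$, we obtain two exact answers, assuming that a saddle point exists and the coefficient matrices have full column rank. The multipliers converge to a dual solution, for all problems and initial points, if and only if $s\ge0$ and $c+s\le1/2$. In this region, pairing the blocks of two consecutive iterates gives objective and feasibility errors $o(k^{-s})$. The primal iterates converge to the solution, for all problems with a unique solution and all initial points, if and only if $s\ge0$ and $c+s\le1$. The first threshold is attained by conic feasibility problems in three dimensions, and the second by the video background extraction problem.

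## 1. Introduction

We study the two-block separable convex program

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1}$$

where $\theta_i$ is closed, proper and convex, $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex, $A_i\in\mathbb R^{\ell\times n_i}$, and $b\in\mathbb R^\ell$. A standard instance is the video background extraction problem [1]

$$\min\{\|L\|_*+\tau\|S\|_1\mid L+S=D\},\tag{2}$$

where $\tau>0$ and the norms are the nuclear norm and the entrywise $\ell_1$ norm. The augmented Lagrangian of (1) is

$$\mathcal L_\beta(x_1,x_2,\lambda)=\theta_1(x_1)+\theta_2(x_2)-\langle\lambda,A_1x_1+A_2x_2-b\rangle+\frac\beta2\|A_1x_1+A_2x_2-b\|^2.$$

Splitting the subproblem of the augmented Lagrangian method (ALM) [2] in the Jacobian manner gives the parallel splitting ALM

$$\begin{cases}x_1^{k}=\arg\min\{\mathcal L_{\beta_k}(x_1,x_2^{k-1},\lambda^{k-1})\mid x_1\in\mathcal X_1\},\\ x_2^{k}=\arg\min\{\mathcal L_{\beta_k}(x_1^{k-1},x_2,\lambda^{k-1})\mid x_2\in\mathcal X_2\},\\ \lambda^{k}=\lambda^{k-1}-\alpha_k\beta_k(A_1x_1^k+A_2x_2^k-b).\end{cases}\tag{3}$$

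He et al. [3] showed that (3) can diverge, and they added a correction step. Liu et al. [4] observed that it diverges on the equation $x_1+x_2=0$ for all constant positive $\alpha_k$ and $\beta_k$, however small, and they added proximal terms. Proximal versions are also analyzed in [5, 6], with the optimal proximal coefficient found in [6]. A rank-two correction is given in [7]. For (3) itself, Deng et al. [5] proved convergence when the coefficient matrices have full column rank and are nearly orthogonal to each other.

Small or varying parameters have been used in related methods. Hong and Luo [8] and Hong et al. [9] use small or diminishing multiplier steps under error bound assumptions; their primal updates are sequential, randomized or damped. Attouch et al. [10] use increasing penalties in proximal alternating minimization without multipliers. Tran-Dinh [11] and Sabach and Teboulle [12] reach nonergodic rates $O(1/k)$ using proximal terms and extrapolation or averaging. None of these results applies to (3).

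The example in [4] suggests the following question: *if only the two parameters of (3) are allowed to vary, does the scheme solve problem (1), and exactly when?* We answer it for the schedules

$$\alpha_k=\frac ck,\qquad \beta_k=\beta k^s\qquad(c>0,\ \beta>0,\ s\in\mathbb R).\tag{4}$$

For problems with a saddle point and with $A_1,A_2$ of full column rank, the answer consists of two triangles.

| Guarantee, from every initial point | Holds if and only if |
|---|---|
| $\lambda^k$ converges to a dual solution, for every problem | $s\ge0$ and $c+s\le1/2$ |
| $x^k$ converges to the solution, for every problem with a unique solution | $s\ge0$ and $c+s\le1$ |

For instance, with any constant penalty, the steps $1/k$ solve (2), while the steps $1.01/k$ diverge from the zero initial point once $D$ has a large enough entry. To our knowledge, these are the first guarantees for (3) that need neither strong convexity, an error bound, nor a relation between $A_1$ and $A_2$. Our rates are slower than those of the modified methods in [11, 12]. The contribution is the exact behavior of the unmodified scheme.

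Section 2 proves convergence inside the triangles, Section 3 gives counterexamples outside them, and Section 4 concludes.

## 2. Algorithm and Convergence Results

Write $x=(x_1,x_2)$, $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$, $\mathcal A=(A_1,A_2)$ and $\mathcal X=\mathcal X_1\times\mathcal X_2$. Let $\theta^*$ be the optimal value and $\mathcal X^*$ the solution set of (1). The set $\Lambda^*$ of dual solutions consists of those $\lambda^*$ for which

$$F(x):=\theta(x)-\theta^*-\langle\lambda^*,\mathcal Ax-b\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{5}$$

**Assumption 1.** The value $\theta^*$ is finite, $\mathcal X^*$ and $\Lambda^*$ are nonempty, and $A_1,A_2$ have full column rank.

This assumption is in force throughout. The rank condition serves only to make (3) well defined. We put $r^k=\mathcal Ax^k-b$ and first note what no schedule can achieve.

*Example 1.* For the equation $x_1+x_2=0$ of [3, 4], scheme (3) gives

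$$\begin{pmatrix}r^k\\ \lambda^k\end{pmatrix}=\begin{pmatrix}-1&2/\beta_k\\ \alpha_k\beta_k&1-2\alpha_k\end{pmatrix}\begin{pmatrix}r^{k-1}\\ \lambda^{k-1}\end{pmatrix}.$$

Each of these matrices has determinant $-1$, so their product cannot tend to zero. Hence no prescribed sequences $\alpha_k,\beta_k$ make $(x^k,\lambda^k)$ converge to a saddle point from every initial point.

It is classical that two-block Jacobi iteration consists of two interleaved Gauss–Seidel iterations. This suggests reporting blocks from consecutive iterates.

**Algorithm 1.**

*Step 1.* Choose $(x^0,\lambda^0)$ and the constants in (4). Set $k=1$.

*Step 2.* Compute $(x^k,\lambda^k)$ by (3) and (4), and report $\hat x^k=(x_1^k,x_2^{k-1})$.

*Step 3.* Increase $k$ by one and return to Step 2.

The point $\hat x^k$ does not enter the iteration. Its error is

$$\operatorname{err}_k=|\theta(\hat x^k)-\theta^*|+\|\mathcal A\hat x^k-b\|.$$

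For the rest of this section let $s\ge0$. Fix $(x^*,\lambda^*)\in\mathcal X^*\times\Lambda^*$ and set

$$\sigma_k=\alpha_k\beta_k,\qquad m_k=\alpha_k\beta_k^2,\qquad y^k=\lambda^k-\lambda^*,\qquad z_i^k=A_i(x_i^k-x_i^*),$$

$$d_1^k=z_1^k+z_2^{k-1},\qquad d_2^k=z_2^k+z_1^{k-1},\qquad z^k=(z_1^k,z_2^k),\qquad d^k=(d_1^k,d_2^k).$$

With $F_k=F(x^k)$, define

$$\begin{aligned}G_k&=\sum_{i=1}^2\langle y^{k-1}-\beta_kd_i^k,z_i^k\rangle,&\Delta_k&=2G_k+\beta_k\|d^k\|^2,\\ W_k&=\|y^k\|^2+m_{k+1}\|z^k\|^2,& P_k&=\beta_k(F_k+F_{k-1})+\tfrac12\beta_k^2\|d^k\|^2\quad(k\ge2).\end{aligned}$$

The letter $C$ denotes positive constants that do not depend on the iteration indices.

**Lemma 1.** *We have $0\le F_k\le G_k$ for $k\ge1$, and*

$$\|y^k\|^2-\|y^{k-1}\|^2+m_k(\|z^k\|^2-\|z^{k-1}\|^2)+\sigma_k\Delta_k=\sigma_k^2\|r^k\|^2,\tag{6}$$

$$W_k-W_{k-1}+\sigma_k\Delta_k\le\Big(\frac{2c+2s-1}{k}+\frac C{k^2}\Big)m_{k+1}\|z^k\|^2.\tag{7}$$

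*Moreover, for $k\ge2$,*

$$P_k\le\frac{\beta_k}2(\Delta_k+\Delta_{k-1}),\qquad \operatorname{err}_k\le\frac{C(P_k+\sqrt{P_k})}{\beta_k}.\tag{8}$$

*Proof.* Adding the optimality conditions of the two subproblems gives

$$F(x)\ge F_k+\sum_{i=1}^2\langle y^{k-1}-\beta_kd_i^k,A_i(x_i-x_i^k)\rangle\quad\text{for all }x\in\mathcal X.\tag{9}$$

The choice $x=x^*$ yields $F_k\le G_k$. Since $r^k=z_1^k+z_2^k$, identity (6) follows from

$$2\langle d^k,z^k\rangle=\|d^k\|^2+\|z^k\|^2-\|z^{k-1}\|^2,$$

$$2\sigma_k\langle y^{k-1},r^k\rangle=\|y^{k-1}\|^2-\|y^k\|^2+\sigma_k^2\|r^k\|^2.$$

To obtain (7), use $\sigma_k^2\|r^k\|^2\le(2c/k)m_k\|z^k\|^2$ and $m_k/m_{k+1}=1+(1-2s)/k+O(k^{-2})$.

The first bound in (8) follows from $F_k\le G_k$. The second follows from $\mathcal A\hat x^k-b=d_1^k$ and, by separability,

$$F(x_1^k,x_2^{k-1})+F(x_1^{k-1},x_2^k)=F_k+F_{k-1}.\tag{10}$$

This completes the proof. □

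The next lemma converts bounds on averages of $P_k$ into bounds on its last value. Put $\mu^k=(y^k+y^{k-1})/2$.

**Lemma 2.** *For $k\ge2$,*

$$\sigma_k^2\|r^k\|^2\le\frac{CW_k}k,\qquad\|\mu^{k+1}-\mu^k\|\le\frac Ck\Big(\sqrt{P_{k+1}}+\sqrt{W_k/k}\Big).\tag{11}$$

*For $2\le j\le K\le2j$,*

$$P_K\le C\Big(P_j+\max_{j-1\le k\le K}\|y^k\|^2+\frac1j\sum_{k=j}^K(P_k+W_k)\Big).\tag{12}$$

*Proof.* Let $t^k=r^k+r^{k-1}=d_1^k+d_2^k$, so that $\beta_k\|t^k\|\le2\sqrt{P_k}$. The first bound in (11) holds because $m_k\le2m_{k+1}$. The second follows from $|\sigma_k-\sigma_{k+1}|\le C\sigma_k/k$ and

$$2(\mu^k-\mu^{k+1})=\sigma_{k+1}t^{k+1}+(\sigma_k-\sigma_{k+1})r^k.$$

Now let $e=z^{k+1}-z^{k-1}=(d_1^{k+1}-d_2^k,\ d_2^{k+1}-d_1^k)$. Then

$$e_1+e_2=t^{k+1}-t^k,\qquad 2\langle d^{k+1},e\rangle=\|d^{k+1}\|^2-\|d^k\|^2+\|e\|^2.$$

Apply (9) at step $k+1$ with $x=x^{k-1}$, and use $y^k=\mu^k-\sigma_kr^k/2$. This gives

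$$\begin{aligned}&F_{k+1}-F_{k-1}+\frac{\beta_{k+1}}2(\|d^{k+1}\|^2-\|d^k\|^2)\\ &\quad\le\langle\mu^k,t^{k+1}-t^k\rangle+\frac{\sigma_k}{\sqrt2}\|r^k\|\|e\|-\frac{\beta_{k+1}}2\|e\|^2\\ &\quad\le\langle\mu^k,t^{k+1}-t^k\rangle+\frac{\sigma_k^2\|r^k\|^2}{4\beta_{k+1}}.\end{aligned}$$

Multiply by $\beta_{k+1}$ and set $E_k=P_k-\beta_k\langle\mu^k,t^k\rangle$. By (11),

$$\begin{aligned}E_{k+1}-E_k&\le\Big(\frac{\beta_{k+1}^2}{\beta_k^2}-1\Big)P_k-(\beta_{k+1}-\beta_k)\langle\mu^k,t^k\rangle\\ &\qquad+\beta_{k+1}\langle\mu^k-\mu^{k+1},t^{k+1}\rangle+\tfrac14\sigma_k^2\|r^k\|^2\\ &\le\frac Ck\big(P_k+P_{k+1}+W_k+\|\mu^k\|^2\big).\end{aligned}$$

Summing from $j$ to $K-1$ and using $|E_k-P_k|\le P_k/2+2\|\mu^k\|^2$ proves (12). □

**Lemma 3.** *Suppose that, for every choice of $(x^*,\lambda^*)$, the sequence $W_k$ converges and $\sum\sigma_k\Delta_k<\infty$. Then $\lambda^k$ converges to some $\lambda^\infty\in\Lambda^*$. With $\lambda^*=\lambda^\infty$ we have $P_k\to0$, and hence $\operatorname{err}_k=o(k^{-s})$.*

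*Proof.* The sequence $\lambda^k$ is bounded. Since $\sigma_k=c\beta_k/k$, (8) gives

$$\sum_k\frac{P_k+\beta_kG_k}k<\infty.\tag{13}$$

By (11), (13) and the Cauchy–Schwarz inequality, $\sum_{k=K}^{2K}\|\mu^{k+1}-\mu^k\|\to0$ as $K\to\infty$. Also $\lambda^k-\lambda^{k-1}\to0$ by (11). Therefore

$$\max_{K\le j\le2K}\|\lambda^{j-1}-\lambda^K\|\to0.$$

By (13), there are indices $j=j(K)\in[K,2K]$ along which $G_j\to0$ and $\beta_jd^j\to0$. Inequality (9) implies

$$F(x)\ge-G_j+\sum_{i=1}^2\langle y^{j-1}-\beta_jd_i^j,A_i(x_i-x_i^*)\rangle.$$

If $\lambda^K\to\bar\lambda$ along a subsequence, passing to the limit gives $F(x)\ge\langle\bar\lambda-\lambda^*,\mathcal Ax-b\rangle$ on $\mathcal X$. Thus every cluster point lies in $\Lambda^*$.

We now use Opial's argument [13]. Form $W_k$ with the same $x^*$ and with each of two cluster points $\lambda',\lambda''$. The difference $\|\lambda^k-\lambda'\|^2-\|\lambda^k-\lambda''\|^2$ converges, and its limit equals both $\|\lambda'-\lambda''\|^2$ and $-\|\lambda'-\lambda''\|^2$. Hence $\lambda^k$ converges.

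Finally, take $\lambda^*=\lambda^\infty$, so that $y^k\to0$. Fix $\delta\in(0,1/2)$ and let $j$ minimize $P_j$ over $[(1-\delta)K,K]$. By (13), both $P_j$ and $j^{-1}\sum_{k=j}^KP_k$ tend to zero. So (12) gives $\limsup P_K\le C\delta\sup_kW_k$, with $C$ independent of $\delta$. Let $\delta\to0$ and apply (8). □

We shall use the deterministic Robbins–Siegmund lemma [14]: if nonnegative sequences satisfy $u_k-u_{k-1}+v_k\le\epsilon_k(1+u_k)$ for large $k$, and $\sum\epsilon_k<\infty$, then $u_k$ converges and $\sum v_k<\infty$.

**Theorem 1** (general problems). *Let Assumption 1 hold, $s\ge0$ and $c+s\le1/2$. From every initial point, $\lambda^k$ converges to a point of $\Lambda^*$ and $\operatorname{err}_k=o(k^{-s})$.*

*Proof.* By (7), $W_k-W_{k-1}+\sigma_k\Delta_k\le CW_k/k^2$. The Robbins–Siegmund lemma gives the hypotheses of Lemma 3. □

When $c+s>1/2$, the right-hand side of (7) has the wrong sign. If the solution set is bounded, it can eventually be absorbed.

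**Theorem 2** (bounded solution sets). *Let Assumption 1 hold, let $\mathcal X^*$ be bounded, and let $s\ge0$ and $c+s\le1$. From every initial point, $\operatorname{dist}(\hat x^k,\mathcal X^*)\to0$. In particular, $x^k\to x^*$ if $\mathcal X^*=\{x^*\}$. Moreover:*

*(i) If $s<1/2$, then $\lambda^k$ converges to a point of $\Lambda^*$ and $\operatorname{err}_k=o(k^{-s})$.*

*(ii) If $s\ge1/2$, then $\operatorname{err}_k=O(k^{s-1}\log k)$.*

*Proof.* Since $c>0$, we have $s<1$. The function $\Psi(x)=F(x)+\frac\beta2\|\mathcal Ax-b\|^2$, restricted to $\mathcal X$, is closed, convex and nonnegative, with zero set $\mathcal X^*$. As this set is bounded, $\|x-x^*\|\le C(1+\Psi(x))$ on $\mathcal X$. By (10),

$$\Psi(x_1^k,x_2^{k-1})+\Psi(x_1^{k-1},x_2^k)\le P_k/\beta_k.\tag{14}$$

Together with (8), this gives a constant $C_1$ such that

$$\|z^k\|\le C_1(1+\Delta_k+\Delta_{k-1}).\tag{15}$$

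We first show that $\sigma_k\|z^k\|\to0$. In (7), use $2c+2s-1\le1$ and $m_{k+1}\|z^k\|^2=W_k-\|y^k\|^2$, and divide by $k-1$:

$$\frac{W_k}k-\frac{W_{k-1}}{k-1}+\frac1{k-1}\Big(\sigma_k\Delta_k+\frac{\|y^k\|^2}k\Big)\le\frac C{k(k-1)}\cdot\frac{W_k}k.$$

By the Robbins–Siegmund lemma, $W_k/k$ converges and the third term on the left is summable. Since $\sum\sigma_k/k<\infty$, (15) yields

$$\sum_k\frac1k\Big(\sigma_k\|z^k\|+\frac{\|y^k\|^2}k\Big)<\infty.$$

The expression in parentheses therefore tends to zero along a subsequence. Because $m_{k+1}/k\sim\sigma_k^2/c$, the limit of $W_k/k$ is zero. Hence $\sigma_k\|z^k\|\to0$ along the whole sequence.

By (15), either $\|z^k\|\le2C_1$ or $\|z^k\|\le2C_1(\Delta_k+\Delta_{k-1})$. Thus, for large $k$,

$$\sigma_k^2\|r^k\|^2\le2\sigma_k^2\|z^k\|^2\le8C_1^2\sigma_k^2+\tfrac14\sigma_k(\Delta_k+\Delta_{k-1}).\tag{16}$$

(i) If $s<1/2$, then $m_k$ and $\sigma_k$ decrease and $\sum\sigma_k^2<\infty$. For $\widetilde W_k=W_k+\sigma_k\Delta_k/4$ and large $k$, (6) and (16) give

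$$\widetilde W_k-\widetilde W_{k-1}+\tfrac12\sigma_k\Delta_k\le8C_1^2\sigma_k^2.$$

So $\sum\sigma_k\Delta_k<\infty$ and $W_k$ converges. The saddle point was arbitrary, and Lemma 3 applies.

(ii) If $s\ge1/2$, then $m_k$ is nondecreasing. Put $V_k=W_k/m_{k+1}+\Delta_k/(4\beta_k)$. Dividing (6) by $m_k$ and using (16) gives, for large $k$,

$$V_k-V_{k-1}+\frac{\Delta_k}{2\beta_k}\le\frac Ck.$$

Hence $W_K=O(K^{2s-1}\log K)$ and $\sum_{k\le K}\Delta_k/\beta_k=O(\log K)$. By (8), $\sum_{k=2}^KP_k=O(K^{2s}\log K)$. Applying (12) with $j$ minimizing $P_j$ over $[K/2,K]$ gives $P_K=O(K^{2s-1}\log K)$. The rate follows from (8).

In both cases $P_k/\beta_k\to0$ for a suitable $\lambda^*$, so $\Psi(\hat x^k)\to0$ by (14). Thus $\hat x^k$ is bounded and its cluster points lie in $\mathcal X^*$. If $\mathcal X^*=\{x^*\}$, each block converges, and so $x^k\to x^*$. □

## 3. Sharpness Results

In both main counterexamples, one coordinate oscillates with growing amplitude. After its sign is removed, it satisfies a system

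$$a_k=a_{k-1}+\frac{\eta_{k-1}}{\beta_k}-n_k,\qquad\eta_k=2\sigma_ka_k-\eta_{k-1},\qquad\eta_0=0,\tag{17}$$

where $n_k$ comes from the objective or the constraints. Put $N_k=\sum_{j=1}^kn_j$, $B_k=a_k+N_k$ and $\omega_k=\beta_k/\beta_{k+1}$. Then $B_{k+1}-B_k=\eta_k/\beta_{k+1}$, so $B_0=B_1=a_0$ and

$$B_{k+1}=(1-\omega_k)B_k+\omega_k\Big(B_{k-1}+\frac{2c}ka_k\Big)\quad(k\ge1).\tag{18}$$

**Lemma 4.** *Let $s\ge0$ and $0<\gamma<c$. There are $\delta\in(0,1/2]$, $U\ge2$ and $\kappa>0$, depending only on $c,s,\gamma$, with the following property. If $a_0>0$, $K\ge0$, and $|N_k|\le\delta B_k$ for $0\le k\le K$, then*

$$B_{K+1}\ge\kappa a_0(K+1)^\gamma,\qquad 0<B_j\le UB_{K+1}\quad(0\le j\le K+1).$$

*Proof.* Choose $\delta\in(0,1/2]$ with $(1-\delta)c>\gamma$. We have $0<\omega_k\le1$ and $(1-\delta)B_k\le a_k\le(1+\delta)B_k$ for $k\le K$. By (18), $\min\{B_k,B_{k-1}\}$ is therefore nondecreasing for $1\le k\le K+1$, and all these $B_k$ are at least $a_0$.

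Let $c'=\min\{c,1/2\}$, and choose $U\ge2$ with $c'U^2\ge3c(1+c'U)$. The intervals $I_k=[1/U+c'/k,\,U]$ all contain $1=B_1/B_0$. Suppose that $B_k/B_{k-1}\in I_k$ with $k\le K$. Then $q=B_{k-1}/B_k+2ca_k/(kB_k)$ satisfies

$$\frac1U+\frac ck\le q\le U-\frac{c'U^2}{k+c'U}+\frac{3c}k\le U.$$

Hence $B_{k+1}/B_k=1-\omega_k+\omega_kq\in I_{k+1}$. By induction, for $1\le j\le K+1$,

$$\max\{B_j,B_{j-1}\}\le U\min\{B_j,B_{j-1}\}\le UB_{K+1}.$$

For the growth bound, observe that

$$(1-\omega_k)k^\gamma+\omega_k\big((k-1)^\gamma+2(1-\delta)ck^{\gamma-1}\big)-(k+1)^\gamma$$

equals $(2(1-\delta)c-2\gamma+o(1))k^{\gamma-1}$. It is therefore positive for all $k\ge k_1$, for some $k_1$. The inequality $B_k\ge a_0(k/k_1)^\gamma$ holds for $k\le\min\{k_1,K+1\}$ and propagates by (18). Take $\kappa=k_1^{-\gamma}$. □

### 3.1. A Conic Feasibility Problem

The following construction lets the oscillation press against the boundary of a cone. The resulting infeasibility has constant sign and accumulates in the multiplier.

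**Theorem 3** (sharpness of the first threshold). *Let $s\ge0$ and $c+s>1/2$. There are closed convex cones $\mathcal X_1,\mathcal X_2\subset\mathbb R^3$ and an initial point such that, for the problem*

$$\min\{0\mid x_1-x_2=0,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},$$

*Assumption 1 holds and $\{\lambda^k\}$ is unbounded.*

*Proof.* Choose $\gamma\in(0,c)$ with $\gamma+s>1/2$, and then $p\ge2$ with

$$\frac p{2p-2}\le\gamma+s.\tag{19}$$

Take $\delta,U,\kappa$ from Lemma 4 and put $\varepsilon=\sqrt{\delta/U}$. Define

$$\mathcal K=\{(a,v,h)\mid v\ge0,\ h\ge0,\ \varepsilon|a|\le v+v^{1-1/p}h^{1/p}\}.$$

This is a closed convex cone. Let $J=\operatorname{diag}(-1,1,-1)$, $\mathcal X_1=\mathcal K$ and $\mathcal X_2=J\mathcal K$. The origin is a saddle point, so Assumption 1 holds. Start from $x_1^0=(1,\varepsilon,0)$, $x_2^0=Jx_1^0$ and $\lambda^0=0$.

Scheme (3) preserves the relations $x_2^k=Jx_1^k$ and $J\lambda^k=-\lambda^k$. Write

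$$x_1^k=((-1)^ka_k,v_k,h_k),\qquad\lambda^k=((-1)^{k+1}\eta_k,0,-\zeta_k).$$

With $\Pi$ the projection onto $\mathcal K$, the iteration becomes

$$(a_k,v_k,h_k)=\Pi\Big(a_{k-1}+\frac{\eta_{k-1}}{\beta_k},\ v_{k-1},\ -h_{k-1}-\frac{\zeta_{k-1}}{\beta_k}\Big),$$

$$\eta_k=2\sigma_ka_k-\eta_{k-1},\qquad\zeta_k=\zeta_{k-1}+2\sigma_kh_k.$$

Thus $\zeta_k\ge0$, and (17) holds with $n_k$ the decrease of the first coordinate under projection.

*(i) The projection.* Let $(a,v,h)=\Pi(\tilde a,\tilde v,\tilde h)$, where $\tilde a,\tilde v>0$ and $\tilde h\le0$. Since $(0,1,0)\in\mathcal K$, we have $v\ge\tilde v>0$. Put $\rho=\varepsilon|a|/v-1$. For $v>0$ the cone is described by $h\ge v\rho_+^p$, and equality holds at the projection because $\tilde h\le0$. Stationarity in $(a,v)$ gives

$$\tilde a-a=(h-\tilde h)\,\varepsilon p\,\rho_+^{p-1}\operatorname{sign}a,\qquad v-\tilde v=(h-\tilde h)\big(p\rho_+^{p-1}+(p-1)\rho_+^p\big).$$

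The first equation forces $a>0$. Also $\rho<1$, since otherwise $v-\tilde v\ge h\ge v$. Finally, $v>\tilde v$ requires $\rho>0$. Consequently

$$0\le\tilde a-a\le\varepsilon(v-\tilde v),\qquad v\le\max\{\tilde v,\varepsilon a\},\qquad v-\tilde v\le2p(h-\tilde h)\rho_+^{p-1}.\tag{20}$$

*(ii) Growth of the oscillation.* We claim that, for all $k$,

$$a_k>0,\qquad 0<v_k\le\varepsilon\max_{j\le k}a_j\le\varepsilon UB_k,\qquad 0\le N_k\le\varepsilon v_k\le\delta B_k.\tag{21}$$

This is true for $k=0$. Suppose it holds up to $k$. Lemma 4 gives $a_j\le B_j\le UB_{k+1}$ for $j\le k$, and hence $N_k\le\varepsilon^2UB_{k+1}=\delta B_{k+1}$. The first coordinate of the next point to be projected is $B_{k+1}-N_k>0$, so part (i) applies. It gives $0<a_{k+1}\le B_{k+1}$, and the first two estimates in (20) give the rest of (21) at $k+1$.

Write $\rho_k=\varepsilon a_k/v_k-1$. From (21), part (i) and Lemma 4,

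$$\frac{B_k}2\le a_k\le B_k,\qquad\frac1{2U}\le1+\rho_k<2,\qquad v_k\ge\frac{\varepsilon\kappa}4k^\gamma.\tag{22}$$

*(iii) Drift of the multiplier.* Suppose that $\{\lambda^k\}$ is bounded. Put $\vartheta_k=k^{-1/(2p-2)}$, so that $\vartheta_k^{p-1}=k^{-1/2}$ and $\vartheta_k^p=o(k^{-1/2})$. Call $k$ *high* if $\rho_k\ge\vartheta_k$, and *low* otherwise.

Consider a large $k$ such that $k+1$ and $k+2$ are low. By (22), $\zeta_{j-1}/(\beta_jv_j)=O(j^{-s-\gamma})=o(j^{-1/2})$. Since $v_j$ is nondecreasing, the last estimate in (20) gives, for $j=k+1,k+2$,

$$1-\frac{v_{j-1}}{v_j}\le\frac{2p}{\sqrt k}\cdot\frac{h_j+h_{j-1}+\zeta_{j-1}/\beta_j}{v_j}\le\frac{2p}{\sqrt k}(\rho_k)_+^p+o(1/k).$$

Hence

$$\xi:=1-\frac{v_k}{v_{k+2}}\le\frac{4p}{\sqrt k}(\rho_k)_+^p+o(1/k).$$

Next, $B_{k+1}-B_k=\eta_k/\beta_{k+1}$ is bounded, while $B_k\to\infty$. So (18) and (22) give, for large $k$,

$$B_{k+2}-B_k=(1-\omega_{k+1})(B_{k+1}-B_k)+\frac{2c\,\omega_{k+1}}{k+1}a_{k+1}\ge\frac c{2k}a_k.$$

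By (20), $a_{k+2}\ge(1+\frac c{2k})a_k-\varepsilon(v_{k+2}-v_k)$, that is,

$$1+\rho_{k+2}\ge\Big(1+\frac c{2k}\Big)(1+\rho_k)(1-\xi)-\varepsilon^2\xi\ge1+\rho_k+\frac c{4Uk}-5\xi.$$

Therefore, for large $k$,

$$\rho_{k+2}\ge\rho_k+\frac c{5Uk}-\frac{20p}{\sqrt k}(\rho_k)_+^p.$$

If $\rho_k\ge2\vartheta_k$, this gives $\rho_{k+2}\ge\rho_k/2\ge\vartheta_k$, although $k+2$ is low. So $\rho_k<2\vartheta_k$, and the last term is $o(1/k)$. We have proved that, for large $k$,

$$k+1\text{ and }k+2\text{ low}\quad\Longrightarrow\quad\rho_{k+2}\ge\rho_k+\frac c{6Uk}.\tag{23}$$

Since $\rho_k$ is bounded, (23) shows that there are infinitely many high indices. It also shows that a large high index cannot be followed by two low ones, because $\vartheta_k$ decreases. Eventually, then, at least one of any two consecutive indices is high.

At a high index, (19) and (22) give

$$\sigma_kh_k\ge\sigma_kv_k\vartheta_k^p\ge\frac{c\beta\varepsilon\kappa}{4k}.$$

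Hence $\zeta_k=2\sum_{j=1}^k\sigma_jh_j\to\infty$, a contradiction. □

### 3.2. The Video Background Extraction Problem

Problem (2) satisfies Assumption 1 and has a bounded solution set, so Theorem 2 applies to it. It also shows that the bound $c+s\le1$ cannot be relaxed.

**Theorem 4** (sharpness of the second threshold). *Let $s\ge0$ and $c+s>1$. There is $T=T(c,s,\beta,\tau)$ such that, if some entry of $D$ has absolute value at least $T$, then Algorithm 1 applied to (2) from $(L^0,S^0,\lambda^0)=(0,0,0)$ satisfies $\|L^k+S^k-D\|\to\infty$.*

*Proof.* Adding the two optimality conditions gives

$$\beta_k(r^k+r^{k-1})=2\lambda^{k-1}-g^k,$$

where $g^k$ is the sum of a subgradient of $\|\cdot\|_*$ and a subgradient of $\tau\|\cdot\|_1$. Its entries have absolute value at most $1+\tau$. Let $(i,j)$ be the position of the large entry. Then

$$a_k=(-1)^kr^k_{ij},\qquad\eta_k=2(-1)^{k+1}\lambda^k_{ij},\qquad n_k=(-1)^kg^k_{ij}/\beta_k$$

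satisfy (17). Changing all their signs if necessary, we may assume $a_0\ge T$.

Choose $\gamma$ with $\max\{0,1-s\}<\gamma<c$. Then $|N_k|\le C_2k^\gamma$, where $C_2$ depends only on $s,\gamma,\beta,\tau$. Set $T=C_2/(\delta\kappa)$. If $|N_k|\le\delta B_k$ for $k\le K$, Lemma 4 gives

$$\delta B_{K+1}\ge C_2(K+1)^\gamma\ge|N_{K+1}|.$$

By induction this holds for all $K$, and $a_k\ge B_k/2\ge\kappa Tk^\gamma/2\to\infty$. □

### 3.3. The Exact Regions

*Example 2 (decreasing penalties).* Let $s<0$, so that $\sum\sigma_k<\infty$. The problem

$$\min\{x_1\mid x_1+x_2=0,\ x_1\in[-1,1],\ x_2\in\{0\}\}$$

has $\mathcal X^*=\{0\}$ and $\Lambda^*=\{1\}$. Start from $x^0=0$ and $\lambda^0=1+\beta+\sum_k\sigma_k$. Then $\lambda^k\ge1+\beta$ and $x_1^k=1$ for all $k\ge1$.

**Theorem 5** (exact regions). *Fix $c,\beta>0$ and $s\in\mathbb R$, and consider problems satisfying Assumption 1.*

*(i) The sequence $\lambda^k$ converges to a dual solution for every problem and every initial point if and only if $s\ge0$ and $c+s\le1/2$.*

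*(ii) The sequence $x^k$ converges to the solution for every problem with a unique solution and every initial point if and only if $s\ge0$ and $c+s\le1$.*

*Proof.* Sufficiency follows from Theorems 1 and 2. Example 2 gives necessity for $s<0$, and Theorems 3 and 4 give it for $s\ge0$. For (ii), note that (2) has a unique solution when $D$ is $1\times1$ and $\tau\ne1$. □

Two further examples concern the remaining assertions of Theorems 1 and 2.

*Example 3 (the exponent $s$ is optimal).* Let $(c,s)$ be as in Theorem 1 or Theorem 2(i), and let $\epsilon>0$. Choose $p>1+s/\epsilon$ and consider

$$\min\Big\{\frac p{p+1}|x_1|^{1+1/p}\ \Big|\ x_1+x_2=0,\ x_1\in\mathbb R,\ x_2\in\{0\}\Big\},$$

starting from $x^0=0$ and $\lambda^0=1$. Since $\alpha_k\le1$, both $x_1^k$ and $\lambda^k$ are positive for $k\ge1$, and $(x_1^k)^{1/p}+\beta_kx_1^k=\lambda^{k-1}$. As $\Lambda^*=\{0\}$, we have $\lambda^k\to0$.

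Suppose the residual $x_1^k$ were $O(k^{-s-\epsilon})$. Then $\lambda^k=\sum_{j>k}\sigma_jx_1^j=O(k^{-\epsilon})$. The numbers $1-\lambda^k/\lambda^{k-1}\le\sigma_k(\lambda^{k-1})^{p-1}$ would be summable, so $\lambda^k$ would have a positive limit. Hence $\operatorname{err}_k$ is not $O(k^{-s-\epsilon})$.

*Example 4 (uniqueness does not bound the multipliers when $1/2<s<1$).* Choose $p>2$ with $(1-s)p/(p-2)\le s$. Take $\theta=0$, the constraint $x_1=x_2$, and

$$\mathcal X_1=\{(v,h)\mid h\ge|v|^p\},\qquad\mathcal X_2=\{(v,h)\mid h\le-|v|^p\}.$$

The only solution is zero, and $0\in\Lambda^*$. Start from $x_1^0=(1,1)$, $x_2^0=(1,-1)$ and $\lambda^0=0$. By symmetry, $x_1^k=(v_k,v_k^p)$ and $\lambda^k=(0,-\zeta_k)$, where $v_k>0$ and

$$\zeta_k=2\sum_{j=1}^k\sigma_jv_j^p,\qquad v_{k-1}-v_k=p\chi_kv_k^{p-1},\qquad\chi_k=v_k^p+v_{k-1}^p+\frac{\zeta_{k-1}}{\beta_k}.$$

The mean value theorem gives $v_k^{2-p}-v_{k-1}^{2-p}\le p(p-2)\chi_k$. Suppose $\zeta_k$ were bounded. Since $\sigma_k$ decreases, $\sum_{j=1}^kv_j^p\le\zeta_k/(2\sigma_k)=O(k^{1-s})$, and so $v_k^{2-p}=O(k^{1-s})$. Then $v_k^p\ge k^{-s}/C$, which forces $\zeta_k\to\infty$. Thus $\{\lambda^k\}$ is unbounded.

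## 4. Conclusion

With step sizes $c/k$ and penalties $\beta k^s$, the parallel splitting ALM can solve two-block convex programs without regularization or correction. Under Assumption 1, dual convergence holds for all problems exactly when $s\ge0$ and $c+s\le1/2$. Primal convergence holds for all problems with a unique solution exactly when $s\ge0$ and $c+s\le1$.

We have not decided whether the multipliers in Theorem 2 must converge at $s=1/2$, the one value between Theorem 2(i) and Example 4. It would also be useful to know whether a constraint qualification enlarges the first triangle, and what can be gained from schedules outside the family (4).

## References

[1] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *Journal of the ACM*, vol. 58, 2011.

[2] M. R. Hestenes, "Multiplier and gradient methods," *Journal of Optimization Theory and Applications*, vol. 4, pp. 303–320, 1969.

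[3] B. He, L. Hou, and X. Yuan, "On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming," *SIAM Journal on Optimization*, vol. 25, pp. 2274–2312, 2015.

[4] J. Liu, Y. Duan, and T. Wang, "A parallel splitting augmented Lagrangian method for two-block separable convex programming with application in image processing," *Mathematical Problems in Engineering*, vol. 2020, Article ID 6872810, 2020.

[5] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, "Parallel multi-block ADMM with $o(1/k)$ convergence," *Journal of Scientific Computing*, vol. 71, pp. 712–736, 2017.

[6] B. He, F. Ma, and X. Yuan, "Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems," *IMA Journal of Numerical Analysis*, vol. 40, pp. 1188–1216, 2020.

[7] B. He, F. Ma, S. Xu, and X. Yuan, "A rank-two relaxed parallel splitting version of the augmented Lagrangian method with step size in (0,2) for separable convex programming," arXiv:2205.02723, 2022.

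[8] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Mathematical Programming*, vol. 162, pp. 165–199, 2017.

[9] M. Hong, T.-H. Chang, X. Wang, M. Razaviyayn, S. Ma, and Z.-Q. Luo, "A block successive upper bound minimization method of multipliers for linearly constrained convex optimization," arXiv:1401.7079, 2014.

[10] H. Attouch, A. Cabot, P. Frankel, and J. Peypouquet, "Alternating proximal algorithms for constrained variational inequalities. Application to domain decomposition for PDE's," Optimization Online, 2010.

[11] Q. Tran-Dinh, "Proximal alternating penalty algorithms for nonsmooth constrained convex optimization," arXiv:1711.01367, 2017.

[12] S. Sabach and M. Teboulle, "Faster Lagrangian-based methods in convex optimization," arXiv:2010.14314, 2020.

[13] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

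[14] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, 1971.
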